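# Parametric deconvolution with an unknown width

Claude

*Autonomous unpublished manuscript*

## Abstract

Parametric deconvolution rests on a Toeplitz theorem that recovers a baseline and $p$ positive spikes from finitely many Fourier coefficients, provided the width of the point spread function is known. We remove this proviso. For every nonnegative, compactly supported point spread function, with the peaks inside the observation window, finitely many Fourier coefficients determine the width, the baseline and the spikes on any sufficiently short range of widths. The inverse map is Lipschitz in the width, the baseline and the moments of the spike train, with no condition on separation or heights. The range of widths is arbitrary for infinitely differentiable kernels, but not for kernels of finite smoothness. On a long enough period the result extends to kernels of unbounded support with a mildly regular Fourier transform, apart from finite combinations of translates of one Gaussian and kernels with tails of Poisson order. Both excluded classes contain counterexamples. The number of coefficients in these results is not explicit. For Gaussian and exponentially modified Gaussian peaks we find it exactly: frequencies up to $2p$ are necessary and sufficient for identification, even when every peak has its own width.

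**Running title: Deconvolution with an unknown width**

**Key words and phrases: identifiability, minimax rate, parametric deconvolution, point spread function, spike-convolution model, Toeplitz matrix, width.**

# 1 Introduction

A DNA sequencing trace records each base as a peak, and the peaks broaden as electrophoresis proceeds. Li and Speed (2000) and Li (2001) described a short stretch of trace as a constant baseline plus a train of positive spikes, blurred by a point spread function of known shape. Their method of recovering the spikes is built on Theorem 3.1 of Li (2001), which we call the Toeplitz theorem. It is applied after the Fourier coefficients of the trace have been divided by those of the point spread function. So the width of that function must be known, and its coefficients must not vanish.

In practice the width is estimated from the same trace. Li (2001, Section 3.2) assumed, without proof, that the enlarged model is locally identifiable. The difficulty is that one wide peak resembles several narrow ones. For Gaussian peaks the resemblance is so close that an unknown width slows down every estimator (Wu and Yang, 2020).

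In this paper we extend the Toeplitz theorem to an unknown width. Our main result is a two-sided Lipschitz inequality between finitely many Fourier coefficients and the parameters. It is uniform over colliding spikes and vanishing heights, and it allows the point spread function to have zero coefficients. For nonnegative kernels, with the peaks inside the window, it proves Li's assumption. It also shows that the Gaussian behavior is exceptional: for the kernels covered by the theorem, the width can be estimated at rate $n^{-1/2}$ and the spikes at the worst-case rate known for a given width. The proof rests on a characterization of the kernels whose dilation can be imitated, to first order, by moving, splitting and adding spikes. A second theorem gives the exact number of coefficients needed for Gaussian and exponentially modified Gaussian peaks.

The material is organized as follows. Section 2 reviews earlier work. Section 3 presents the model, the theorems, an estimator and the counterexamples. Section 4 contains the remaining proofs.

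# 2 Peak shapes and deconvolution

## 2.1 Deconvolution with a known width

The Toeplitz theorem concerns a signal on the circle made of a baseline and $m$ positive spikes. Form the Toeplitz matrix of its Fourier coefficients of orders $0,\dots,m$. The baseline is the smallest eigenvalue, the locations are the roots of the polynomial given by the eigenvector, and the heights solve a Vandermonde system. Conversely, every Hermitian Toeplitz matrix with a simple smallest eigenvalue arises in this way. The result goes back to Carathéodory (1911) and Pisarenko (1973). In Carathéodory's form, a positive semidefinite Toeplitz matrix of order $K+1$ and rank $r\le K$ is the moment matrix of a unique positive measure, and this measure has $r$ atoms.

Stability for a known kernel is well studied. Denoyelle, Duval and Peyré (2017) treated clustered positive spikes. For mixtures of $p$ components, Heinrich and Kahn (2018) and Wu and Yang (2020) obtained the minimax Wasserstein rate $n^{-1/(4p-2)}$. Hundrieser, Manole, Litskevich and Munk (2025) gave local rates for Poisson data.

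## 2.2 Deconvolution with an unknown width

Lindsay (1989) recovered a Gaussian mixture with an unknown common variance from $2p$ moments. Wu and Yang (2020) proved that the minimax rates are then $n^{-1/(2p)}$ for the variance and $n^{-1/(4p)}$ for the mixing distribution. Kalai, Moitra and Valiant (2010) bounded the number of moments needed for unequal variances by counting sign changes under the heat flow. We use their idea in Section 3.2.

For other families, rates are usually derived from a strong identifiability condition, which is assumed or checked family by family; see Ho and Nguyen (2016). Work on blind deconvolution, such as Chi (2015) and Debarnot and Weiss (2021), assumes separated spikes or a random model for the kernel. We know of no earlier result that handles an unknown width for general kernels without separation.

Several tools below are borrowed. Arguments by contradiction along colliding sequences follow Heinrich and Kahn (2018), and the divided-difference coordinates follow Batenkov and Yomdin (2014). The growth estimate in the proof of Proposition 3.1 is in the spirit of Marcinkiewicz (1939) and Goldberg and Ostrovskii (1974). Its treatment of quotients of exponential sums is related to Ritt (1929). The last step of Proposition 3.2 parallels the fact that compactly supported refinable functions are not infinitely smooth (Daubechies and Lagarias, 1991).

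# 3 The spike-convolution model with an unknown width

We begin with notation. Let $w$ be a probability density on the line, and put
$$W(\xi)=\int e^{i\xi t}w(t)\,dt,\qquad w_\lambda(t)=\lambda^{-1}w(t/\lambda).$$
The factor $\lambda^{-1}$, which Li omits, only rescales the heights. For a finite measure $\mu$ write $\hat\mu(\xi)=\int e^{i\xi t}d\mu$, and write $|\mu|$ for its total mass.

Fix an integer $p\ge1$, a nondegenerate compact interval $J$, and $\Lambda=[\lambda_0,\lambda_1]\subset(0,\infty)$. A parameter is a triple $\theta=(\lambda,A_0,\mu)$, where $\lambda\in\Lambda$, $A_0$ is real, and $\mu=\sum_jA_j\delta_{\tau_j}$ is a nonnegative measure with at most $p$ atoms, all in $J$. The signal on a circle of length $2\pi/h$ is
$$y(t)=A_0+\sum_{l\in\mathbb Z}(w_\lambda*\mu)(t+2\pi l/h).$$
Its Fourier coefficients are
$$f_k(\theta)=A_0\mathbf 1_{k=0}+\frac h{2\pi}\,W(\lambda kh)\,\hat\mu(kh).$$
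Li's model has $h=1$ and no spikes near the ends of the window. We express this by the following condition, under which no peak wraps around the circle.

**(C)** $w$ has compact support, and $J+\lambda\operatorname{supp}w\subset(-\pi,\pi)$ for all $\lambda\in\Lambda$.

For a signed measure $\nu$ put $\|\nu\|_*=\max_{0\le j<2p}|\int t^jd\nu|$. We compare the two quantities
$$D_K(\theta,\theta')=\max_{0\le k\le K}|f_k(\theta)-f_k(\theta')|,$$
$$\Delta(\theta,\theta')=(|\mu|+|\mu'|)\,|\lambda-\lambda'|+|A_0-A_0'|+\|\mu-\mu'\|_*.$$
A signed measure with at most $2p$ atoms and $\|\nu\|_*=0$ is zero. Hence, if $\mu\neq0$, then $\Delta=0$ exactly when $\theta=\theta'$.

## 3.1 Recovery for a general point spread function

Define the tail index
$$\vartheta(w)=\liminf_{t\to\infty}\frac{-\log\int_{|s|>t}w(s)\,ds}{t\log t}\in[0,\infty].$$
We call $w$ *regular* if it satisfies three conditions.

1. $W$ is continuously differentiable on $(0,\infty)$. A finite mean is enough.
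2. $\vartheta(w)$ is $0$ or $\infty$. That is, the tail is not of Poisson order.
3. $w$ is not a finite linear combination of translates of one Gaussian density.

Every compactly supported density is regular. So are the Cauchy, Laplace and logistic densities. So are the inverse Gaussian and exponentially modified Gaussian densities, which Li (2001) mentions as models of electrophoresis.

**Theorem 3.1** *Let $w$ be regular.*

1. *There are $\delta>0$ and $h_0>0$ with the following property. For each $0<h\le h_0$ there are an integer $K$ and constants $c,C>0$ such that*
$$c\,\Delta(\theta,\theta')\le D_K(\theta,\theta')\le C\,\Delta(\theta,\theta')\tag{1}$$
*for all parameters with $|\lambda-\lambda'|\le\delta$.*
2. *Under (C), there are $\delta,K,c,C$ for which the same conclusion holds with $h=1$.*
3. *If $w$ has unbounded support, or is infinitely differentiable, then both statements hold without the restriction $|\lambda-\lambda'|\le\delta$.*

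*The constants depend only on $w,p,J,\Lambda$ and $h$.*

The theorem gives an eigenvalue description of the width. Take $K\ge p$, as we may, and suppose $\mu\ne0$. For a trial width $\ell\in\Lambda$, with $|\ell-\lambda|\le\delta$ unless part 3 applies, suppose that $W(\ell kh)\ne0$ for $k\le K$. Form the Toeplitz matrix $G_K(\ell)$ of the numbers $f_k/W(\ell kh)$. Then $\ell=\lambda$ if and only if the smallest eigenvalue of $G_K(\ell)$ has multiplicity at least $K+1-p$ and the resulting Carathéodory spikes lie in $J$. Indeed, these conditions produce a parameter of width $\ell$ with the same data, and (1) forces it to be $\theta$.

The proof uses one lemma and two propositions, which are proved in Section 4. An *exponential sum* is a finite sum $\sum c_\omega e^{i\omega\xi}$ with real $\omega$. It is *positive* if it is nonzero and all $c_\omega\ge0$. An *exponential polynomial* is a finite sum $\sum_j\xi^jR_j(\xi)$ in which the $R_j$ are exponential sums.

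**Lemma 3.1** *Consider signed measures with at most $2p$ atoms, all in $J$. For each real $\xi$ there is $C_\xi$ with $|\hat\nu(\xi)|\le C_\xi\|\nu\|_*$. If $\|\nu_i\|_*$ is bounded, then along a subsequence $\hat\nu_i$ converges locally uniformly on $\mathbb C$ to an exponential polynomial $R$. It is the transform of a distribution supported on a finite subset of $J$, and $\max_{j<2p}|R^{(j)}(0)|=\lim\|\nu_i\|_*$.*

The first proposition excludes first-order confusion between the width and the spikes. The second excludes exact confusion between two widths.

**Proposition 3.1** *If $w$ is regular, there is no positive exponential sum $P$ and exponential polynomial $R$ such that*
$$\xi W'(\xi)P(\xi)=W(\xi)R(\xi)\tag{2}$$
*for all small real $\xi\neq0$.*

**Proposition 3.2** *Let $w$ be any density and $a>1$. Suppose that $W(a\xi)P(\xi)=W(\xi)Q(\xi)$ for all small real $\xi$, where $P$ and $Q$ are positive exponential sums. Then $w$ has compact support and is not infinitely differentiable.*

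**Proof of Theorem 3.1:** Put
$$E(\xi)=W(\lambda\xi)\hat\mu(\xi)-W(\lambda'\xi)\hat\mu'(\xi),\qquad \Delta_0=(|\mu|+|\mu'|)|\lambda-\lambda'|+\|\mu-\mu'\|_*.$$
We have
$$E(\xi)=\{W(\lambda\xi)-W(\lambda'\xi)\}\hat\mu(\xi)+W(\lambda'\xi)\{\hat\mu(\xi)-\hat\mu'(\xi)\}.\tag{3}$$
The upper bound in (1) follows from (3), the differentiability of $W$, and Lemma 3.1.

Since $|A_0-A_0'|\le|f_0(\theta)-f_0(\theta')|+(h/2\pi)\|\mu-\mu'\|_*$, the lower bound follows once we show
$$\max_{1\le k\le K}|E(kh)|\ge c\,\Delta_0.\tag{4}$$
By homogeneity we may take $|\mu|+|\mu'|=1$.

For part 1 we claim that (4) holds with $K=\lfloor1/h\rfloor$ whenever $h$ and $|\lambda-\lambda'|$ are small enough. If not, there is a sequence of pairs of parameters with $h_i\to0$, $\lambda_i-\lambda_i'\to0$, and
$$\max_{0<kh_i\le1}|E_i(kh_i)|<\Delta_{0,i}/i.$$
Pass to a subsequence along which
$$\lambda_i\to\lambda,\qquad \frac{\lambda_i-\lambda_i'}{\Delta_{0,i}}\to a,\qquad\hat\mu_i\to P,\qquad\frac{\hat\mu_i-\hat\mu_i'}{\Delta_{0,i}}\to R.$$
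Here $P$ is the transform of a nonnegative measure with at most $p$ atoms in $J$, and $R$ is given by Lemma 3.1. Moreover $|a|+\max_{j<2p}|R^{(j)}(0)|=1$. By (3), $E_i/\Delta_{0,i}$ converges locally uniformly on $(0,\infty)$ to
$$E_\infty(\xi)=a\,\xi W'(\lambda\xi)P(\xi)+W(\lambda\xi)R(\xi).$$
Hence $E_\infty=0$ on $(0,1]$, and by complex conjugation on $[-1,0)$.

If $a=0$, then $R$ vanishes near $0$, where $W\ne0$. This contradicts the normalization. If $a\ne0$, then $\Delta_{0,i}\to0$. So $|\mu_i|\to1/2$, and $P$ is a positive exponential sum. After a change of scale, $E_\infty=0$ is an identity of the form (2), which contradicts Proposition 3.1.

For part 2 run the same argument with $h=1$ and $K_i=i$. The limit $E_\infty$ now vanishes at all nonzero integers. By (C), it is the transform of a distribution supported in the compact set $J+\lambda\operatorname{supp}w\subset(-\pi,\pi)$. The periodization of this distribution is a constant, and it vanishes near $\pi$. So $E_\infty\equiv0$, and we conclude as before.

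For part 3 it remains to treat pairs with $|\lambda-\lambda'|\ge\delta$. Since $\Delta_0$ is bounded, we need only bound the left side of (4) away from zero, for all small $h$ in part 1 and for some $K$ in part 2. If this fails, the same passage to the limit, applied to $E_i$ itself, gives
$$W(\lambda\xi)P(\xi)=W(\lambda'\xi)Q(\xi)$$
for small $\xi$. Here $\lambda\ne\lambda'$, and $P,Q$ are transforms of nonnegative finitely supported measures with $P(0)+Q(0)=1$. Letting $\xi\to0$ shows that $P(0)=Q(0)=1/2$. This contradicts Proposition 3.2. ∎

## 3.2 The exact number of coefficients for diffusion peaks

With a known width, the frequencies $0,\dots,p$ suffice. With an unknown width the count at least doubles. For diffusion peaks it exactly doubles, even if the width changes from peak to peak. Take $h=1$, let the spikes lie anywhere on the circle, and consider
$$f_k=A_0\mathbf 1_{k=0}+\frac1{2\pi}\sum_{j=1}^{q}\frac{A_j\,e^{ik\tau_j-s_jk^2}}{1-i\beta k}.\tag{5}$$
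Here $1\le q\le p$, $A_j>0$, $s_j\ge0$, $\beta$ is real, and the pairs $(\tau_j,s_j)$ are distinct. The peaks are Gaussian when $\beta=0$, and exponentially modified Gaussian otherwise. The signals of the Toeplitz theorem have $\beta=0$ and all $s_j=0$.

**Theorem 3.2**

1. *In model (5), the coefficients $f_0,\dots,f_{2p}$ determine $q$, $A_0$, $\beta$ and the set of triples $(A_j,\tau_j,s_j)$.*
2. *For any density $w$ and any two widths with $W(\lambda p)W(\lambda'p)\ne0$, there are two signals with $p$ spikes on the circle, one of width $\lambda$ and one of width $\lambda'$, that share $f_0,\dots,f_{2p-1}$. In particular, $2p$ cannot be lowered in part 1, even for Gaussian peaks of a common width.*

## 3.3 Estimation from noisy samples

Suppose we observe $z(t_l)=y(t_l)+\epsilon_l$ at $t_l=2\pi l/(nh)$, $0\le l<n$. The errors are uncorrelated, with mean zero and variance $\sigma^2$. Fix $B>1$, and let $\Theta$ be the compact set of parameters with $|A_0|\le B$ and $B^{-1}\le|\mu|\le B$.

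**Algorithm 3.1 Joint fitting.**

1. *Compute $\hat f_k=n^{-1}\sum_lz(t_l)e^{ikht_l}$ for $0\le k\le K$.*
2. *Output a measurable minimizer $\tilde\theta=(\tilde\lambda,\tilde A_0,\tilde\mu)$ of $\max_{k\le K}|f_k(\theta)-\hat f_k|$ over $\Theta$.*

Let $d(\mu,\mu')$ be the Wasserstein distance of order one between $\mu/|\mu|$ and $\mu'/|\mu'|$.

**Proposition 3.3** *Let $w$ be regular and of bounded variation, and take $h$ and $K$ from Theorem 3.1. Assume that $\lambda_1-\lambda_0\le\delta$, unless part 3 of that theorem applies. Then, uniformly on $\Theta$,*
$$\mathbb E\{(\tilde\lambda-\lambda)^2+(\tilde A_0-A_0)^2\}\le C/n,\qquad \mathbb E\,d(\tilde\mu,\mu)\le Cn^{-1/(4p-2)}.$$
*Suppose also that (C) holds, $h=1$, $\lambda_0<\lambda_1$, $w\in C^{2p-1}$, and the errors are i.i.d. Gaussian with $\sigma>0$. Then no estimator improves either order uniformly on $\Theta$. The second order cannot be improved even when $\lambda$ and $A_0$ are known.*

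The upper bounds also hold for an i.i.d. sample from a mixture $w_\lambda*\mu$ with $w$ regular, under the same condition on $\Lambda$. One simply fits the empirical characteristic function at the frequencies $kh$. They should be compared with the Gaussian rates $n^{-1/(2p)}$ and $n^{-1/(4p)}$ quoted in Section 2.2.

## 3.4 Discussion and examples

The following examples show that the exceptions in Theorem 3.1 are real. In each, $J$ and $\Lambda$ are chosen to contain the locations and widths used.

**Example 3.1 (Gaussian kernels).** Let $W(\xi)=e^{-\xi^2/2}F(\xi)$, where $F$ is a positive exponential sum with $q$ terms and $F(0)=1$. The Gaussian itself has $F=1$. Take $p=2q$, equal baselines, and
$$\lambda^2=\lambda'^2+s,\qquad\hat\mu(\xi)=F(\lambda'\xi),\qquad\hat\mu'(\xi)=F(\lambda\xi)\cos(\sqrt s\,\xi).$$
Since $e^{-s\xi^2/2}-\cos(\sqrt s\,\xi)=O(s^2)$, we have $D_K=O(s^2)$ for every $h$ and $K$. But $\Delta\ge cs$, so (1) fails.

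**Example 3.2 (A tail of Poisson order).** The Dickman density lives on the half-line and has
$$W(\xi)=\exp\int_0^\xi\frac{e^{iu}-1}{u}\,du.$$
Thus $\xi W'=(e^{i\xi}-1)W$. Compare $\mu=\delta_0$ at width $1+s$ with $\mu'=(1-s)\delta_0+s\delta_1$ at width $1$. Again $D_K=O(s^2)$, while $\Delta\ge s$. This density satisfies the first and third regularity conditions, so the second cannot be dropped.

**Example 3.3 (Two widths with the same signal).** Let $a=2^{1/N}$ and
$$W(\xi)=\prod_{l=0}^{N-1}\frac{\sin(a^l\xi)}{a^l\xi}.$$
This Bernoulli convolution was studied by Wintner (1935). Its density is compactly supported and of class $C^{N-2}$. We have $W(a\xi)=W(\xi)\cos\xi$. So one spike of width $a\lambda$ gives exactly the same signal as two spikes of half the height and of width $\lambda$, placed at $\pm\lambda$. For $N\ge4$ and small $\lambda$, all of Li's assumptions on the kernel hold, and so does (C). As $N$ grows, the ratio $a$ tends to one. Thus the restriction $|\lambda-\lambda'|\le\delta$ cannot be removed at any finite order of smoothness, and the admissible ratio of widths must depend on the kernel.

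Some questions remain open. The constants $K,\delta,h_0$ and $c$ in Theorem 3.1 come from compactness, and we have no explicit bounds for them. For kernels of unbounded support the theorem requires a long period. Finally, we have not decided exactly which kernels in the two excluded classes violate (1).

# 4 Appendix

We use a standard fact about characteristic functions (Lukacs, 1970, Theorem 7.1.1). Suppose $W$ agrees near $0$ with an analytic function. Then $W$ is analytic in a maximal horizontal strip, where it is given by its Fourier integral. Any boundary point of this strip on the imaginary axis is a singularity of $W$. Write $M(y)=W(-iy)=\int e^{yt}w(t)\,dt$. The function $\log M$ is convex, and $|W(\xi)|\le W(i\operatorname{Im}\xi)$. Note also that a positive exponential sum has no zero on the imaginary axis.

**Proof of Lemma 3.1:** Choose distinct points $t_1,\dots,t_{2p}$ in $J$ that include the atoms of $\nu$. Newton's interpolation formula gives, for smooth $\phi$,
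$$\int\phi\,d\nu=\sum_{j=0}^{2p-1}b_j\,\phi[t_1,\dots,t_{j+1}],\qquad b_j=\int\prod_{l\le j}(t-t_l)\,d\nu,$$
and $|b_j|\le C\|\nu\|_*$. By the Hermite–Genocchi formula, each divided difference is bounded by $\sup_J|\phi^{(j)}|/j!$ and is continuous in its nodes. At coincident nodes it is a linear combination of derivatives of $\phi$ at the nodes. Take $\phi(t)=e^{i\xi t}$, and extract a subsequence along which the nodes and the $b_j$ converge. The last assertion follows from the convergence of derivatives at $0$. ∎

**Proof of Proposition 3.1:** Suppose that (2) holds.

*Step 1: $W$ is entire.* For small $\xi\ne0$ we have $(\log W)'=R/(\xi P)$. Since $\log W$ is continuous at $0$, we must have $R(0)=0$. So $W$ is analytic near $0$, and (2) holds throughout its strip of analyticity. The coefficient of the linear equation $W'=WR/(\xi P)$ is analytic at every point of the imaginary axis. Hence $W$ has no singularity on that axis, and it is entire. Write
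$$\frac{W'}{W}=\sum_{j=0}^d\xi^{j-1}\frac{R_j}{P},\tag{6}$$
where $d\ge2$ and the $R_j$ are exponential sums, possibly zero. Every zero of $W$ is a zero of $P$.

*Step 2: the quotients $R_j/P$ are bounded outside a strip.* For large $\operatorname{Im}\xi$, the term of least frequency dominates $P$. For large $-\operatorname{Im}\xi$, the term of greatest frequency does. So there is $b>0$ such that geometric series give absolutely convergent expansions
$$\frac{R_j}{P}=\sum_\omega a^\pm_{j,\omega}e^{i\omega\xi},\qquad \pm\operatorname{Im}\xi\ge b.\tag{7}$$
The exponents have no finite accumulation point. They are bounded below in the upper expansion and bounded above in the lower one.

By (6) and (7), $\log M(\pm y)\le Ce^{\kappa y}$ for some $\kappa>0$ and all $y\ge0$. Markov's inequality with $y=\kappa^{-1}\log t$ gives $\vartheta(w)\ge1/\kappa$. Regularity then gives $\vartheta(w)=\infty$.

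Hence, for every $\eta>0$, we have $\int_{|s|>t}w\le C_\eta e^{-(t\log t)/\eta}$ for all $t>0$. Integrating by parts, and using
$$\sup_{t>0}\{(y+1)t-(t\log t)/\eta\}=\eta^{-1}e^{\eta(y+1)-1},$$
we obtain $\log M(\pm y)=O(e^{\eta y})$ for every $\eta>0$.

Suppose that a negative exponent occurs in an upper expansion. Take the least such exponent $\omega$, and then the largest $j$ with $a^+_{j,\omega}\ne0$. This term dominates (6) at $\xi=iy$ as $y\to\infty$. So the derivative of the convex function $\log M(-y)$ exceeds $e^{|\omega|y/2}$ for large $y$, which contradicts the preceding bound. The lower half-plane is treated in the same way. Thus only exponents $\omega\ge0$ occur in the upper expansions, and only $\omega\le0$ in the lower ones. In particular, every $R_j/P$ is bounded on $|\operatorname{Im}\xi|\ge b$.

*Step 3: $W$ has order at most two.* We show that $a^\pm_{j,0}=0$ for all $j\ge3$. Otherwise let $m\ge3$ be the largest index at which one of these coefficients is nonzero. Integrating (6) along rays gives, for each $|\varphi|<\pi/2$,
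$$\log|W(\pm ire^{i\varphi})|=\alpha_\pm r^m\cos m\varphi+o(r^m),\qquad\alpha_\pm=(\pm i)^ma^\pm_{m,0}/m.$$
The numbers $\alpha_\pm$ are real because $W>0$ on the imaginary axis. They are nonnegative because $\log M$ is convex. The inequality $|W(\xi)|\le W(i\operatorname{Im}\xi)$ yields
$$\alpha_\pm\cos m\varphi\le\alpha_\pm\cos^m\varphi.$$
If $m\ge5$, take $\varphi=2\pi/m$. If $m=4$, take $\varphi$ near $\pi/2$. In both cases $\alpha_\pm=0$.

If $m=3$, then $r^{-3}\log|W|$ is bounded above on the circle of radius $r$, uniformly for large $r$. By Jensen's formula its mean on that circle is nonnegative. Fatou's lemma gives
$$0\le(\alpha_++\alpha_-)\int_{-\pi/2}^{\pi/2}\cos3\varphi\,d\varphi=-\tfrac23(\alpha_++\alpha_-).$$
Again $\alpha_\pm=0$, which contradicts the choice of $m$.

It follows that $\log M(y)=O(y^2)$ as $|y|\to\infty$, and so $|W(\xi)|\le e^{C(1+|\xi|^2)}$. By Jensen's formula, $W$ has $O(r^2)$ zeros in the disc of radius $r$.

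*Step 4: $R_j/P$ is constant for $j\ne1$.* Let $x(T)=(e^{i\omega T})_\omega$, where $\omega$ runs over the finitely many frequencies of $P$ and the $R_j$. Let $X$ be the closure of $\{x(T):T\in\mathbb R\}$, a compact group. For $x\in X$, define $P^x$ and $R_j^x$ by multiplying the coefficient of $e^{i\omega\xi}$ by $x_\omega$. Then $P^{x(T)}(\xi)=P(\xi+T)$, and no $P^x$ vanishes identically. By almost periodicity, for each nonempty open $O\subset X$ the set $\{T:x(T)\in O\}$ meets every sufficiently long interval.

First observe that if $R_j^x/P^x$ is entire for every $x$, then $R_j/P$ is constant. Indeed, for each $x$ choose a circle that encloses the segment $[-ib,ib]$ and avoids the zeros of $P^x$. The maximum principle bounds $R_j^{x'}/P^{x'}$ on the segment, uniformly for $x'$ near $x$. By compactness of $X$, $R_j/P$ is bounded on $|\operatorname{Im}\xi|\le b$. Step 2 and Liouville's theorem prove the observation.

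Now fix $x\in X$ and a circle $\Gamma=\{|\xi|=\rho\}$ free of zeros of $P^x$. Choose a neighborhood $O$ of $x$ such that $|P^{x'}|$ is bounded below on $\Gamma$, uniformly for $x'\in O$. For $l\ge0$, $x'\in O$, and large $|T|$ with $x(T)\in O$, put
$$S_{j,l}(x')=\frac1{2\pi i}\oint_\Gamma\xi^l\,\frac{R_j^{x'}}{P^{x'}}\,d\xi,\qquad I_l(T)=\frac1{2\pi i}\oint_\Gamma\xi^l\,\frac{W'}{W}(T+\xi)\,d\xi.$$
The functions $S_{j,l}$ are continuous. The quotient $R_j^x/P^x$ has no pole inside $\Gamma$ exactly when $S_{j,l}(x)=0$ for all $l$. By the argument principle, $I_0(T)$ is the number of zeros of $W$ inside $T+\Gamma$, and $|I_l(T)|\le\rho^lI_0(T)$. By (6),
$$I_l(T)=T^{d-1}\{S_{d,l}(x(T))+O(1/|T|)\}.\tag{8}$$

Suppose that $R_d^x/P^x$ has a pole inside $\Gamma$. Let $T\to+\infty$ with $x(T)\to x$. Then $|S_{d,l}(x)|\le\rho^lS_{d,0}(x)$ for all $l$, and so $S_{d,0}(x)>0$.

If $d=2$, then (8) makes $I_0(T)$ negative as $T\to-\infty$ with $x(T)\to x$. This is impossible. If $d\ge3$, then $I_0(T)\ge cT^{d-1}$ for all large $T$ in a set that meets every sufficiently long interval. So $W$ has at least $c'r^d$ zeros in the disc of radius $r$, contrary to Step 3.

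Since $\rho$ may be taken arbitrarily large, $R_d^x/P^x$ is entire for every $x$. Hence $R_d/P$ is constant. For $d\ge3$ this constant is $a^+_{d,0}=0$, and we may lower $d$. We arrive at $d=2$ and $R_2/P=-v$, a constant.

It remains to treat $R_0$. Expanding $(T+\xi)^{-1}$ gives
$$I_0(T)=S_{1,0}(x(T))+\sum_{l\ge0}(-1)^lT^{-l-1}S_{0,l}(x(T)).\tag{9}$$
Let $T\to\infty$ with $x(T)\to x'\in O$. Then $S_{1,0}(x')$ is a limit of integers, so $S_{1,0}$ is integer-valued on $O$. The series in (9) is therefore an integer. It is also $O(1/T)$, so it vanishes for all large $T$ with $x(T)\in O$.

Suppose that $S_{0,l'}=0$ on $O$ for all $l'<l$. Multiply the series by $T^{l+1}$, and let $T\to\infty$ with $x(T)\to x'\in O$. This gives $S_{0,l}(x')=0$. By induction all the $S_{0,l}$ vanish on $O$. Hence $R_0^x/P^x$ is entire for every $x$, and $R_0/P$ is constant. Its value is $R(0)/P(0)=0$.

*Step 5: $w$ is a combination of Gaussians.* Put $V(\xi)=W(\xi)e^{v\xi^2/2}$, so that $V'/V=R_1/P$. Write $a^\pm_{1,0}=i\omega_\pm$. Since $W'/W$ is purely imaginary on the imaginary axis, the numbers $v,\omega_+,\omega_-$ are real. Integrate (7) and take the exponential. We obtain absolutely convergent expansions
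$$V(\xi)=\sum_{\omega\ge\omega_+}c^+_\omega e^{i\omega\xi}\quad(\operatorname{Im}\xi\ge b),\qquad V(\xi)=\sum_{\omega\le\omega_-}c^-_\omega e^{i\omega\xi}\quad(\operatorname{Im}\xi\le-b),$$
whose exponents have no finite accumulation point.

The function $V$ has finite order and is bounded on the lines $\operatorname{Im}\xi=\pm b$. By the Phragmén–Lindelöf principle it is bounded between them. Cauchy's theorem now shows that $V(\xi)e^{-i\omega\xi}$ has the same mean value along both lines. So $c_\omega^+=c_\omega^-$ for every real $\omega$, absent coefficients being read as zero. All exponents therefore lie in $[\omega_+,\omega_-]$, and $V$ is an exponential sum.

A nonzero exponential sum does not tend to zero along the real line, whereas $W$ does. Hence $v>0$. Then $W=e^{-v\xi^2/2}V$ shows that $w$ is a finite linear combination of translates of one Gaussian density. This contradicts regularity. ∎

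**Proof of Proposition 3.2:** Put $H=Q/P$, so that $H(0)=1$ and $W(\xi)=H(\xi/a)W(\xi/a)$ for small $\xi$. Iteration gives $W(\xi)=\prod_{j\ge1}H(\xi/a^j)$, so $W$ is analytic near $0$. The function $H$ is analytic along the imaginary axis. The functional equation would therefore continue $W$ across any boundary point of its strip on that axis. Hence $W$ is entire.

Since $\log H(-iy)\le C|y|$, the product gives $\log M(y)\le C|y|/(a-1)$. So $w$ has compact support.

The identity now holds for all $\xi$. It says that $w_a*\mu=w*\mu'$, where $\hat\mu=P$ and $\hat\mu'=Q$. Suppose that $w$ is infinitely differentiable, and let $t_0=\min\operatorname{supp}w$. Near the common left end of the two supports, only the leftmost atom of each measure contributes. So there is $\gamma>0$ such that
$$w(t_0+u/a)=\gamma\,w(t_0+u)$$
for all small $u>0$. Choose such a $u$ with $w(t_0+u)>0$. Then $w(t_0+u/a^j)=\gamma^jw(t_0+u)$ for all $j$. But $w$ vanishes to infinite order at $t_0$, so the left side is $O(a^{-jN})$ for every $N$. This is a contradiction. ∎

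**Proof of Theorem 3.2:** Let $g_s$ be the heat kernel on the circle, whose convolution multiplies the $k$th coefficient by $e^{-sk^2}$. Let $Z(u)$ be the number of sign changes of $u$ around the circle. For piecewise continuous $u$ and $s>0$, we have $Z(g_s*u)\le Z(u)$; see Pólya (1933) and Mairhuber, Schoenberg and Williamson (1959).

Suppose that two signals $y$ and $y'$ of the form (5) share $f_0,\dots,f_{2p}$. With $\partial=d/dt$, put
$$u=g_1*(1+\beta\partial)(1+\beta'\partial)(y-y').$$
Then $u$ is a constant plus at most $2p$ terms of the form $g_T*(a\delta_\tau+b\,\partial\delta_\tau)$, with $T\ge1$. We first show that $Z(u)\le4p$.

List the distinct values of $T$ as $T_1>\dots>T_r$, and put $T_{r+1}=0$. Let $\nu_i$ be the sum of the sources $a\delta_\tau+b\,\partial\delta_\tau$ belonging to $T_i$. It is supported on $n_i$ points, and $\sum n_i\le2p$. Starting from the constant $u_0$, define
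$$u_i=g_{T_i-T_{i+1}}*(u_{i-1}+\nu_i),$$
so that $u_r=u$. Each $u_{i-1}$ is real-analytic. It is therefore identically zero or has finitely many zeros.

For each source in $\nu_i$, replace $u_{i-1}$ on $(\tau+\varepsilon,\tau+3\varepsilon)$ by a step function. Its values on the two halves of this interval are $a/(2\varepsilon)+b/\varepsilon^2$ and $a/(2\varepsilon)-b/\varepsilon^2$. For small $\varepsilon$, each interval lies inside a stretch where $u_{i-1}$ has constant sign, unless $u_{i-1}\equiv0$. In either case the replacements add at most $2n_i$ sign changes.

As $\varepsilon\to0$, the modified function tends to $u_{i-1}+\nu_i$ as a distribution. After convolution with the heat kernel the convergence is uniform, and a uniform limit cannot gain sign changes. Thus $Z(u_i)\le Z(u_{i-1})+2n_i$, and $Z(u)\le4p$.

If $u\ne0$, there is a trigonometric polynomial of degree at most $2p$ that changes sign exactly where $u$ does. Its inner product with $u$ is nonzero. But the coefficients of $u$ vanish for $|k|\le2p$. So $u=0$.

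Let $\mu_s$ and $\mu_s'$ collect the spikes with $s_j=s$ in the two signals. Then, for all $k\ne0$,
$$\sum_se^{-sk^2}\{(1-i\beta'k)\hat\mu_s(k)-(1-i\beta k)\hat\mu_s'(k)\}=0.$$
The bracket with the smallest $s$ must tend to zero as $k\to\infty$. An exponential sum that tends to zero along the positive integers vanishes on all integers. Apply this first to the coefficient of $k$ in the bracket, and then to the remaining part. We get $\beta'\mu_s=\beta\mu_s'$ and $\mu_s=\mu_s'$. Now repeat with the next value of $s$. Some $\mu_s$ is nonzero, so $\beta=\beta'$. Finally, $f_0$ gives $A_0=A_0'$.

For part 2 take $\mu=A\sum_{j=1}^p\delta_{\tau+2\pi j/p}$. Then $\hat\mu(k)=0$ unless $p$ divides $k$, and $\hat\mu(p)=pAe^{ip\tau}$. Take $\mu'$ of the same form, and choose $A'>0$ and $\tau'$ so that $W(\lambda p)\hat\mu(p)=W(\lambda'p)\hat\mu'(p)$. Choose $A_0'$ to match $f_0$. All other coefficients of order below $2p$ vanish for both signals. ∎

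**Proof of Proposition 3.3:** The function $y(t)e^{ikht}$ has bounded variation over a period, uniformly on $\Theta$. So $\hat f_k$ has bias $O(1/n)$, and its variance is $\sigma^2/n$. By the definition of $\tilde\theta$,
$$D_K(\tilde\theta,\theta)\le2\max_{k\le K}|\hat f_k-f_k(\theta)|.$$
Inequality (1) gives $\mathbb E\,\Delta(\tilde\theta,\theta)^2\le C/n$, which proves the first bound.

Wu and Yang (2020, Proposition 1) proved the following. If two probability measures on $[-1,1]$, each with at most $p$ atoms, have their first $2p-1$ moments within $\varepsilon$ of each other, then their Wasserstein distance is $O(p\,\varepsilon^{1/(2p-1)})$. After rescaling $J$ and normalizing the masses, this gives $d(\tilde\mu,\mu)\le C\Delta^{1/(2p-1)}$. Jensen's inequality yields the second bound.

For the lower bounds we use Le Cam's two-point method. With Gaussian errors, the Kullback–Leibler divergence between two signals is at most $n\|y-y'\|_\infty^2/(2\sigma^2)$. Changing $\lambda$ or $A_0$ by $n^{-1/2}$ keeps it bounded, which gives the first order.

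For the second, fix $\tau$ in the interior of $J$. Let $\mu$ and $\mu'$ be the positive and negative parts of
$$2^{2-2p}\sum_{j=0}^{2p-1}(-1)^j\binom{2p-1}{j}\delta_{\tau+j\varepsilon}.$$
Each is a probability measure with $p$ atoms, and $d(\mu,\mu')\ge\varepsilon$. The function $w_\lambda*(\mu-\mu')$ is a multiple of a finite difference of $w_\lambda$ of order $2p-1$, so it is $O(\varepsilon^{2p-1})$ uniformly. Take $\varepsilon=n^{-1/(4p-2)}$. ∎
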